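# Killing Fields Decide the Rate of Distributed Gradient Methods Driven by Riemannian Consensus Alone

Claude

*Autonomous unpublished manuscript*

**Abstract** We study distributed minimization of smooth, strongly geodesically convex functions near a point $p$ of an $m$-dimensional Riemannian manifold. Each node observes its neighbours only through the Riemannian consensus signal, the weighted sum of the logarithms of their estimates. It may correct its gradient by any smooth rule with memory that has bounded gain, vanishes until a disagreement is observed, and settles faster than gradient descent. In Euclidean space such corrections give linear convergence. On a manifold the outcome is decided by the dimension $\kappa$ of the space spanned at $p$ by local Killing fields. On any connected network that is neither a star nor complete, a correction of period $N$ can give local linear convergence if and only if $N\kappa\ge m$. In particular, a time-invariant correction can do so exactly when the manifold is locally homogeneous. If $N\kappa<m$, or if $\kappa=0$ and no periodicity is assumed, a uniform convergence guarantee forces the step sizes to decay, and the optimal worst-case relative error after $k$ rounds has order $1/k$.

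**Key words** Riemannian Optimization, Distributed Optimization, Lower Bounds, Killing Fields.

## 1 Introduction

Suppose that $n$ nodes of a network want to minimize $f=\frac1n\sum_i f^i$ on a Riemannian manifold $\mathcal M$, and that only node $i$ has access to $f^i$. Node $i$ holds an estimate $w^i$. Following [2], it measures its disagreement with its neighbours by the *consensus signal*

$$u^i(\mathbf w)=\sum_{j}q_{ij}\,\mathrm{Log}_{w^i}w^j. \tag{1}$$

Shah [1] combines three steps: a move along (1), a gradient tracking step that needs a second message, and a descent step. He takes the step size of the last of these to be decaying, and describes this as necessary for exact convergence.

In Euclidean space one needs neither the second message nor the decay. EXTRA [3] and exact diffusion [4, 5] accumulate past consensus signals and converge linearly with a constant step. We ask on which manifolds the scheme of [1] can be improved in the same way.

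*Overview of the present work*: We keep the consensus and descent steps of [1] and replace gradient tracking by a correction that each node computes from its own history. Memory is unrestricted. The rule may depend on the node, the time, the network and a shared chart. It must satisfy the regularity conditions (A1)–(A3) of Section 3, which cover the two Euclidean methods above and their versions with vector transport.

Let $m=\dim\mathcal M$, and let $\kappa$ be the dimension of the space of values at $p$ of local Killing fields. For smooth, strongly convex problems near $p$, on a connected network that is neither a star nor complete, we prove the following.

| Geometry at $p$ | Best worst-case relative distance to the minimizer |
|---|---|
| $\kappa=m$ | linear rate, with a time-invariant correction |
| $0<\kappa<m$ | linear rate with period $N\ge m/\kappa$; order $1/k$ with any shorter period |
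| $\kappa=0$ | order $1/k$, periodic or not |

"Order $1/k$" means that $O(1/k)$ is attained and $o(1/k)$ is impossible. The lower bounds (Theorems 4 and 5) use exact gradients and fixed costs, and they hold in arbitrarily small balls. The upper bounds (Theorem 7) hold in a sufficiently small ball.

The lower bound has two ingredients.

(i) An exact method must have a conservation law. We extract it by designing costs under which the nodes disagree in only one round.

(ii) The linear part of any conservation law for (1) is a Killing field.

*Relevant Literature*: Intrinsic methods without a correction are known to reach a neighbourhood of the solution with a constant step [6], and to satisfy sublinear error or regret bounds with a decaying step [7, 8, 9]. Exact linear convergence was recently obtained in [10], using a second message that lives in an ambient Euclidean space. The method of [11] needs one message, but it averages in the ambient space and projects. Theorem 7 gives a linear rate from (1) alone. The analysis of the tracking step in [1] composes parallel transports as if they were path independent, and the experiments in [10] show a residual error for tracking with parallel transport. We do not use the convergence theorems of [1].

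The closest impossibility results are Euclidean [13, 14, 15]. They concern methods without extra memory, and one extra vector per node overcomes them. Our class is a nonlinear relative of the single-Laplacian methods of [15, 16], where the role of a conserved sum is well understood. Linearizing a smooth protocol to obtain a lower bound is an idea used in [17]. Curvature-dependent oracle bounds such as [18] rely on the geometry of large balls. We know of no earlier lower bound for distributed optimization that is caused by a lack of symmetry.

The conservation law in Lemma 1 is a classical instance of Noether's theorem. Its version for bi-invariant Lie groups appears in [12]. Lemma 6 follows the idea of low-gain integral control [19].

Section 2 gives the background and Section 3 defines the methods. Section 4 proves the lower and upper bounds. Section 5 gives examples and discusses the limits of the results.

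*Some Notation*: Superscripts index nodes, subscripts index rounds, and $\mathbf w=(w^1,\dots,w^n)$. We write $\mathrm{Log}_x=\mathrm{Exp}_x^{-1}$ and use $\mathcal T_x^y$ for parallel transport. The symbols $\langle\cdot,\cdot\rangle_x$, $\|\cdot\|_x$, $d$ and $\nabla$ are Riemannian, while $\cdot$ and $|\cdot|$ are Euclidean. Positive constants $c,C$ may change from line to line and never depend on $k$.

## 2 Additional Background

### 2.1 Basic Definitions

**(i) Coordinates:** Fix $p\in\mathcal M$ and a geodesically convex ball $U$ centred at $p$, with compact closure in a normal chart. We take $U$ so small that the Hessian of $\frac12d^2(\cdot,x)$ has eigenvalues in $[\frac34,\frac54]$ on $U$ for every $x\in U$. Normal coordinates identify points and tangent vectors with elements of $\mathbb R^m$, with $p=0$. Uniformly on $U$,

$$\mathrm{Exp}_x\zeta=x+\zeta+O(|\zeta|^2),\qquad \mathrm{Log}_xy=y-x+O(|y-x|^2), \tag{2}$$

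and the metric at $x$ is $I+O(|x|^2)$.

**(ii) Killing Fields:** A $C^1$ vector field $X$ is *Killing* if $\langle\nabla_eX,e\rangle=0$ for every tangent vector $e$. Such fields are smooth and their flows are local isometries. Put

$$\mathcal K=\{X(p):X\text{ is Killing on a neighbourhood of }p\},\qquad \kappa=\dim\mathcal K .$$

We call $\mathcal M$ *locally homogeneous at* $p$ if $\kappa=m$.

**(iii) Problems:** Fix $L\ge3\mu>0$ and $G>0$, and let $\varrho>0$ be smaller than the radius of $U$. A problem in $\mathcal P(\varrho)$ consists of a common starting point $w_0\in\mathcal B(p,\varrho)$ and functions $f^i:U\to\mathbb R$ with these properties:

- Each $f^i$ is $\mu$-strongly geodesically convex and satisfies $\|\nabla f^i(y)-\mathcal T_x^y\nabla f^i(x)\|_y\le L\,d(x,y)$.
- The average $f$ has a minimizer $w^*\in\mathcal B(p,\varrho)$, and $\|\nabla f^i(w^*)\|\le G$ for all $i$.

The function $\mu d^2(\cdot,x)$ has Hessian between $\frac32\mu$ and $\frac52\mu$. It therefore keeps the first property under small $C^{1,1}$ perturbations.

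**(iv) Rates:** A method *has rate* $(r_k)$ on $\mathcal P(\varrho)$ if, for every problem in the class, its iterates stay in $U$ and

$$\max_i d(w_k^i,w^*)\le r_k\Delta,\qquad \Delta=d(w_0,w^*)+\max_i\|\nabla f^i(w^*)\| .$$

### 2.2 Consensus on Riemannian Manifolds

The network is a connected undirected graph. Its weights satisfy $q_{ij}=q_{ji}>0$ on edges and $q_{ij}=0$ otherwise, and $\mathcal L$ is its weighted Laplacian. The signal (1) is the negative gradient in $w^i$ of $\frac12\sum_{i<j}q_{ij}d^2(w^i,w^j)$.

In Euclidean space $\sum_iu^i=0$. Corrections built by accumulating the $u^i$ therefore sum to zero, which makes the limit of exact diffusion optimal. On a manifold, each Killing field preserves one component of this identity.

**Lemma 1.** *If $X$ is Killing on a convex ball that contains $w^1,\dots,w^n$, then $\sum_i\langle X(w^i),u^i(\mathbf w)\rangle=0$.*

*Proof.* Along a geodesic $\gamma$, the function $\langle X,\dot\gamma\rangle$ has derivative $\langle\nabla_{\dot\gamma}X,\dot\gamma\rangle=0$. Hence $\langle X(x),\mathrm{Log}_xy\rangle+\langle X(y),\mathrm{Log}_yx\rangle=0$. Multiply by the weights and sum over the edges. ∎

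## 3 A Class of Distributed Algorithms on Riemannian Manifolds

The *history* of a node is

$$\omega=(w_0;s_1,s_2,\dots),\qquad s_k=(w_k-w_{k-1},\,u_k),$$

with norm $\|\omega\|=|w_0|+\sum_k|s_k|$. Since the start is common, $u_0=0$. Round $k$ is *quiet* if $s_k=0$. A *correction* is a family of maps $Z_k^i$ from $(w_0;s_1,\dots,s_k)$ to $\mathbb R^m$.

---

**Algorithm 1: Riemannian consensus with a local correction**

**Input:** $\epsilon\ge0$; steps $0<a_k\le1/L$ with $\sum_ka_k=\infty$; a correction $(Z_k^i)$.

**Initial Conditions:** $w_0^i=w_0$ for all $i$.

**For** $k=0,1,2,\dots$, at each node $i$:

(S1) **[Consensus Step]** $\;u_k^i=u^i(\mathbf w_k),\quad v_k^i=\mathrm{Exp}_{w_k^i}(\epsilon u_k^i)$.

(S2) **[Correction Step]** $\;z_k^i=Z_k^i(\omega^i),\quad g_k^i=\nabla f^i(v_k^i)-z_k^i$.

(S3) **[Descent Step]** $\;w_{k+1}^i=\mathrm{Exp}_{v_k^i}(-a_kg_k^i)$.

---

A node can recover its past gradients from its history through (S3), so they need not be separate arguments of $Z_k^i$. We make three assumptions on some ball $\Omega=\{\|\omega\|<c_0\}$.

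**(A1)** (*No correction without disagreement*) $Z_k^i=0$ if $u_1=\dots=u_k=0$. In particular $Z_0^i=0$.

**(A2)** (*Bounded gain*) $Z_k^i$ is $C^3$. Its derivatives of orders one to three, measured in the history norm, are bounded uniformly in $k$.

**(A3)** (*Settling*) Put $\theta_0=\inf_k(1-2\mu a_k)a_{k+1}/a_k$ and $Y_k^i=Z_k^i-Z_{k-1}^i$. There is $0<\theta<\min(1,\theta_0)$ with the following property. For $0\le j\le k$, the restriction of $Y_k^i$ to histories in which rounds $k-j+1,\dots,k$ are quiet has first and second derivatives bounded by $C\theta^j$.

Given (A2) and $\theta_0>0$, condition (A3) holds whenever the correction stops changing after a fixed number of quiet rounds. It does not require the node to forget anything.

A method satisfying (A1)–(A3) is *admissible*. It has *period* $N$ if delaying the history by $N$ quiet rounds delays the correction by $N$ rounds:

$$Z^i_{k+N}(w_0;0,\dots,0,s_1,\dots,s_k)=Z^i_k(w_0;s_1,\dots,s_k).$$

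Period one is called *time invariance*. The following corrections are admissible.

**(a) No correction.** Take $Z=0$ and any steps with $\theta_0>0$.

**(b) Transported exact diffusion.** With a constant step $a$ and $\beta>0$, put

$$z_k=\mathcal T_{v_{k-1}}^{v_k}z_{k-1}+\tfrac{\beta}{a}\,\mathcal T_{w_k}^{v_k}u_k. \tag{3}$$

In $\mathbb R^m$ with $\beta=\epsilon$, this is the method of [4, 5]. EXTRA is obtained by taking $\epsilon=0$ and adding a multiple of $u_k$ to the output of (3). Any smooth vector transport may replace $\mathcal T$.

Each transport matrix in (3) is the identity plus a smooth function of $(w_k,s_{k-1},s_k)$ that vanishes when $s_{k-1}=s_k=0$. The product rule then gives (A2). The correction stops changing after two quiet rounds, which gives (A3).

**(c) The Killing correction.** Suppose $N\kappa\ge m$. Choose Killing fields $X_1,\dots,X_\kappa$ that are orthonormal at $p$, and put

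$$\Lambda(w)u=\sum_{j=1}^{\kappa}\langle X_j(w),u\rangle_w\,X_j(p).$$

Then $\Lambda(w)=\Pi+O(|w|)$, where $\Pi$ is the orthogonal projection onto $\mathcal K$.

Split $\mathcal K^\perp$ orthogonally into subspaces $\mathcal K_1,\dots,\mathcal K_{N-1}$ of dimension at most $\kappa$. Let $S_0=0$. For $1\le t<N$, let $S_t$ map $\mathcal K_t$ isometrically into $\mathcal K$ and vanish on $\mathcal K_t^\perp$. Extend $S_k$ with period $N$ and put $E_k=\Pi+S_k$. The correction is

$$y_0=0,\qquad y_{k+1}=y_k+\beta E_k^{\mathsf T}\Lambda(w_{k+1})u_{k+1},\qquad a\,z_k=y_k-\epsilon S_ku_k. \tag{4}$$

It has period $N$, and it is admissible for the same reasons as (b). By Lemma 1, $\sum_iy_k^i=0$ for all $k$.

If $\kappa=m$ and $N=1$, then (4) simply accumulates $\Lambda(w_k)u_k$. In general the term $S_ku_k$ copies one block of the disagreement into the Killing directions, where it can be accumulated without changing the sum over the nodes.

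## 4 Convergence Analysis

### 4.1 Conservation Laws

We start with a converse to Lemma 1.

**Lemma 2.** *Suppose the network is neither a star nor complete. Let $V\subset\mathcal M$ be open. Let $h^1,\dots,h^n$ be real $C^2$ functions, defined near the zero section of $TV$, with $h^i(x,0)=0$. Suppose that*

$$\sum_ih^i\big(x^i,u^i(\mathbf x)\big)=0$$

*for all $\mathbf x$ near the diagonal of $V^n$. Then there is a Killing field $X$ on $V$ such that $\partial_uh^i(x,0)=\langle X(x),\cdot\,\rangle$ for all $i$.*

The proof is in Appendix I.

Write $\partial_l$ for the derivative with respect to the entry $u_l$ of a history.

**Lemma 3.** *For an admissible method, $\omega\in\Omega$ and $1\le l\le k$,*

$$|\partial_lY_k^i(\omega)|\le C\Big(\theta^{k-l}+\sum_{j=0}^{k-l-1}\theta^j|s_{k-j}|\Big). \tag{5}$$

*Consequently $B_l^i=\lim_k\partial_lZ_k^i(0)$ exists, and $|\partial_lZ_k^i(0)-B_l^i|\le C\theta^{k-l}$. The constants do not depend on $l$.*

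*Proof.* Let $\omega^{(j)}$ be $\omega$ with $s_{k-j+1},\dots,s_k$ replaced by zero. For $j\le k-l$, the variable $u_l$ is free in the restriction considered in (A3). The bound on first derivatives gives $|\partial_lY_k^i(\omega^{(k-l)})|\le C\theta^{k-l}$. For $j<k-l$, the bound on second derivatives gives

$$|\partial_lY_k^i(\omega^{(j)})-\partial_lY_k^i(\omega^{(j+1)})|\le C\theta^j|s_{k-j}|.$$

Adding these inequalities proves (5). The remaining claims follow by summing (5) over $k$ at $\omega=0$. ∎

The matrix $B_l^i$ is the permanent effect, to first order, of a signal received in round $l$.

### 4.2 Lower Bounds

**Theorem 4.** *Suppose the network is neither a star nor complete, and the method is admissible. If some $B_l^i$ does not vanish on $\mathcal K^\perp$, then for every $\varrho$ there is a problem in $\mathcal P(\varrho)$ on which all nodes converge to a common point that is not the minimizer.*

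*Proof.* Assume that $\mathcal P(\varrho)$ contains no such problem, and fix $l\ge1$. We show that every $B^i_l$ vanishes on $\mathcal K^\perp$.

*Step 1: a reference trajectory.* Let $\pi_k=\prod_{j<k}(1-2\mu a_j)$, which decreases to $0$. Fix $0<b<\min(\varrho,c_0/2)$ and put

$$t_k=b(\pi_k-\pi_l),\qquad \bar w_k=t_ke_1,\qquad \bar w_\infty=-b\pi_le_1,\qquad f_0=\mu\,d^2(\cdot,\bar w_\infty).$$

The first coordinate axis is a geodesic, so $(\bar w_k)$ is the gradient descent trajectory of $f_0$. It passes through $\bar w_l=p$. Its step lengths $\delta_k=t_{k-1}-t_k=2\mu b\,a_{k-1}\pi_{k-1}$ satisfy

$$\delta_{k+1}\ge\theta_0\,\delta_k. \tag{6}$$

In Steps 2 and 3, constants may depend on $l$ and $b$.

*Step 2: one round of disagreement.* For small $(x,u)$, let $\omega(x,u)\in\Omega$ be the history with $(w_l,u_l)=(x,u)$ and $(w_k,u_k)=(\bar w_k,0)$ for $k\neq l$.

For $k>l$ it has $|s_k|\le2\delta_k$. By (6), $\theta^{k-l}\le\delta_k/\delta_l$ and $\delta_{k-j}\le\theta_0^{-j}\delta_k$. Since $\theta<\theta_0$, the right side of (5) is at most $C\delta_k$. By (A1), all corrections vanish when $u=0$. The mean value theorem and (A2) therefore give

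$$|Y_k^i(\omega(x,u))|\le C|u|\,\delta_k\quad(k>l),\qquad |Z_k^i(\omega(x,u))|\le C|u|\quad(k\ge0). \tag{7}$$

Hence the limit

$$h^i(x,u)=\lim_kZ_k^i(\omega(x,u))$$

exists, and $h^i(x,0)=0$. The history is affine in $(x,u)$. By (A2) and the Arzelà–Ascoli theorem, $h^i$ is $C^2$ and the convergence holds locally in $C^2$.

*Step 3: costs that produce this history.* Let $\mathbf x=(x^1,\dots,x^n)$ be small. Prescribe $w_l^i=x^i$, and $w_k^i=\bar w_k$ for $k\ne l$. Node $i$ then has history $\omega(x^i,u^i(\mathbf x))$. This determines $v_k^i$ and $z_k^i$, and $v_k^i=\bar w_k$ for $k\ne l$.

By induction on $k$, Algorithm 1 with costs $f^i=f_0+\psi^i$ produces the prescribed iterates provided that, for all $k$,

$$\nabla\psi^i(v_k^i)=\gamma_k^i:=z_k^i-a_k^{-1}\mathrm{Log}_{v_k^i}w_{k+1}^i-\nabla f_0(v_k^i). \tag{8}$$

Here $\gamma_k^i=0$ for $k<l-1$ and $\gamma_k^i=z_k^i$ for $k>l$. The two remaining vectors are $C^1$ in $\mathbf x$ and vanish at $\mathbf x=0$, so they are $O(|\mathbf x|)$.

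Fix $i$, and let $D_k\in\mathbb R^m$ represent the covector $\langle\gamma_k^i,\cdot\,\rangle$ at $v_k^i$. By (7),

$$|D_k|\le C|\mathbf x|\quad(k\ge0),\qquad |D_k-D_{k-1}|\le C|\mathbf x|\,\delta_k\quad(k\ge l+2).$$

Interpolate linearly between the values $D(t_k)=D_k$, $k\ne l$, and extend by constants. This gives $D:\mathbb R\to\mathbb R^m$ whose supremum and Lipschitz constant are at most $C|\mathbf x|$. Let $F_j$ be the primitive of its $j$th component with $F_j(0)=0$, and define

$$\tilde\psi(\zeta)=F_1(\zeta_1)+\sum_{j=2}^m\big(F_j(\zeta_1+\zeta_j)-F_j(\zeta_1)\big).$$

Then $\|\tilde\psi\|_{C^{1,1}(U)}\le C|\mathbf x|$, and the differential of $\tilde\psi$ at $te_1$ is $D(t)$. So $\tilde\psi$ satisfies (8) for $k\ne l$.

To handle $k=l$, fix a smooth cutoff $\chi$ that equals $1$ near $p$ and is supported within distance $\frac12\min(\delta_l,\delta_{l+1})$ of $p$. Put

$$\psi^i(\zeta)=\tilde\psi(\zeta)+\chi(\zeta)\,\big(D_l-\mathrm d\tilde\psi(v_l^i)\big)\cdot\zeta .$$

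For small $\mathbf x$ we have $\chi=1$ near $v_l^i$. Thus (8) holds for every $k$, and $\|\psi^i\|_{C^{1,1}(U)}\le C|\mathbf x|$.

The minimizer of the average of the $f^i$ is within $O(|\mathbf x|)$ of $\bar w_\infty$, and each $\nabla f^i$ is $O(|\mathbf x|)$ there. For small $\mathbf x$, the problem therefore belongs to $\mathcal P(\varrho)$.

*Step 4: the conservation law.* On this problem all nodes converge to $\bar w_\infty$, which by assumption must be the minimizer. Letting $k\to\infty$ in (8) gives $\nabla f^i(\bar w_\infty)=h^i(x^i,u^i(\mathbf x))$. Hence

$$\sum_ih^i\big(x^i,u^i(\mathbf x)\big)=0\qquad\text{for all small }\mathbf x .$$

Apply Lemma 2 to each component. Every row of $\partial_uh^i(p,0)$ lies in $\mathcal K$, so this matrix vanishes on $\mathcal K^\perp$.

Finally, $\|\omega(p,0)\|\le2b$. By (A2), $|\partial_uh^i(p,0)-B_l^i|\le Cb$ with $C$ independent of $b$. Let $b\to0$. ∎

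The correction (3) has $B_l^i=(\beta/a)I$. So on these networks, wherever $\kappa<m$, transported exact diffusion converges to a wrong point on some problem. This holds for every constant step $a\le1/L$ and every smooth vector transport.

We now turn Theorem 4 into a bound on the rate.

**Theorem 5.** *Suppose the network is neither a star nor complete. Let an admissible method have rate $r_k\to0$ on some $\mathcal P(\varrho)$. Assume that $\kappa=0$, or that the method has period $N$ with $N\kappa<m$. Then $a_k\to0$, and there is $c>0$ such that*

$$\sum_{k=0}^Tr_k\ge c\log T\qquad\text{for all }T\ge1 .$$

*In particular $\limsup_k k\,r_k>0$.*

*Proof.* By Theorem 4, each $B_l^1$ has rank at most $\kappa$. Period $N$ implies $B^1_{l+N}=B^1_l$. In either case there is a unit vector $e$ with $e^{\mathsf T}B_l^1=0$ for all $l$.

Let $f_0=\mu d^2(\cdot,p)$. For small $\tau>0$, consider the problem

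$$w_0=p,\qquad f^1(w)=f_0(w)+\tau\,e\cdot w,\qquad f^2(w)=f_0(w)-\tau\,e\cdot w,\qquad f^i=f_0\quad(i>2).$$

It lies in $\mathcal P(\varrho)$, with $w^*=p$ and $\Delta=\tau$.

Fix $k$ and let $\tau$ be small. The rate bound gives $|w_l^i|\le r_l\tau$ for all $l$, and hence $|u_l^1|,|v_l^1|\le Cr_l\tau$ for $l\le k$. By (A1), the derivatives of $Z_k^1$ in the position variables vanish at $0$. Therefore

$$z_k^1=\sum_{l=1}^k\partial_lZ_k^1(0)\,u_l^1+o(\tau).$$

Lemma 3, the smoothness of $f^1$, and (S3) give, respectively,

$$|e\cdot z_k^1|\le C\tau\sum_{l=1}^k\theta^{k-l}r_l+o(\tau),\qquad e\cdot\nabla f^1(v_k^1)\ge\tau-Cr_k\tau,\qquad a_k|g_k^1|\le C(r_k+r_{k+1})\tau .$$

Insert these in $\nabla f^1(v_k^1)=g_k^1+z_k^1$, multiply by $a_k/\tau$, and let $\tau\to0$. Since $a_k\le1/L$, we obtain

$$a_k\le C\Big(r_{k+1}+\sum_{l=0}^k\theta^{k-l}r_l\Big).$$

Thus $a_k\to0$. Writing $\Sigma_T=\sum_{k\le T}r_k$, we also get $\sum_{k<T}a_k\le C\Sigma_T$.

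Next take $f^i=f_0$ for all $i$, with $w_0\ne p$ close to $p$. By (A1), every node runs gradient descent, so $r_k\ge\prod_{j<k}(1-2\mu a_j)$. We have $2\mu a_j\le\frac23$, and $1-t\ge \exp(-2t)$ on $[0,\frac23]$. Hence $r_k\ge \exp(-C\Sigma_T)$ for all $k\le T$. Summing over $k$ gives

$$T\le\Sigma_T\exp(C\Sigma_T)\le\exp\big((C+1)\Sigma_T\big).$$

This is the stated bound, and it excludes $r_k=o(1/k)$. ∎

### 4.3 Matching Upper Bounds

In this subsection the network is any connected graph, and $0<\epsilon<2/\lambda_{\max}(\mathcal L)$.

**Lemma 6.** *Let $\lambda>0$ be an eigenvalue of $\mathcal L$, let $\nu=\epsilon\lambda$, and let $S_k,E_k$ be as in (4). For all small $\beta>0$, the following periodic system on $\mathbb R^{2m}$ is exponentially stable:*

$$x_{k+1}=(1-\nu)x_k+\nu S_kx_k+\eta_k,\qquad \eta_{k+1}=\eta_k-\beta\lambda E_k^{\mathsf T}x_{k+1}. \tag{9}$$

The proof is in Appendix II.

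**Theorem 7.**

*(i) If $N\kappa\ge m$, there are $\beta,a,\varrho>0$ such that the Killing correction (4), with constant step $a$, has rate $r_k=C(1-\mu a/4)^k$ on $\mathcal P(\varrho)$.*

*(ii) For any $\kappa$, there are $k_0,\varrho>0$ such that the correction $Z=0$, with $a_k=8/(\mu(k+k_0))$, has rate $r_k=C/(k+1)$ on $\mathcal P(\varrho)$.*

*Proof.* Put $x_k^i=w_k^i-w^*$, let $\bar x_k$ be the average of the $x_k^i$, and put $\hat x_k^i=x_k^i-\bar x_k$. Let $R>0$ be a small radius. Constants below are independent of $R$, $\varrho$, the steps and the problem.

In coordinates, the fields $\nabla f^i$ are uniformly Lipschitz. If $|w^*|,|x|\le R$, strong convexity and (2) give $x\cdot\nabla f(w^*+x)\ge(\mu-CR)|x|^2$. For small $R$ and $a$, it follows that

$$|x-a\nabla f(w^*+x)|\le(1-\tfrac23\mu a)|x|. \tag{10}$$

(i) Fix $\beta$ so that Lemma 6 applies to every positive eigenvalue of $\mathcal L$. Put $\eta_k^i=y_k^i-a\nabla f^i(w^*)$ and $\xi_k=(\hat{\mathbf x}_k,\boldsymbol\eta_k)$.

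Lemma 1 gives $\sum_i\eta_k^i=0$ exactly. So $\xi_k$ has components only along eigenvectors of $\mathcal L$ with positive eigenvalue. Let $\Phi_k$ be the linear map that applies (9) to each such component. By Lemma 6, there is $\vartheta<1$ for which the norms

$$\|\xi\|_k=\sum_{j\ge0}\vartheta^{-j}|\Phi_{k+j-1}\cdots\Phi_k\xi|$$

are uniformly equivalent to $|\xi|$. They satisfy $\|\Phi_k\xi\|_{k+1}\le\vartheta\|\xi\|_k$.

Suppose that $|w^*|$, $|\bar x_k|$ and $\|\xi_k\|_k$ are at most $R$. By (2), $u_k^i=-(\mathcal L\hat{\mathbf x}_k)^i+O(|\xi_k|^2)$ and $v_k^i=w^*+\bar x_k+O(|\xi_k|)$. The step in (S3) is

$$-ag_k^i=\eta_k^i-\epsilon S_ku_k^i-a\big(\nabla f^i(v_k^i)-\nabla f^i(w^*)\big)=O(|\xi_k|+a|\bar x_k|).$$

Using (2) again, together with $E_k^{\mathsf T}\Pi=E_k^{\mathsf T}$, we get

$$\begin{aligned}
x_{k+1}^i&=x_k^i-\epsilon(I-S_k)(\mathcal L\hat{\mathbf x}_k)^i+\eta_k^i-a\big(\nabla f^i(v_k^i)-\nabla f^i(w^*)\big)+O(|\xi_k|^2+a^2|\bar x_k|^2),\\
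\eta_{k+1}^i&=\eta_k^i-\beta E_k^{\mathsf T}(\mathcal L\hat{\mathbf x}_{k+1})^i+O(R\,|\hat{\mathbf x}_{k+1}|).
\end{aligned}$$

Average the first line and apply (10). Then subtract the average and compare with (9). For small $R$ and $a$ this yields

$$\begin{aligned}
|\bar x_{k+1}|&\le(1-\mu a/2)|\bar x_k|+C(R+a)\|\xi_k\|_k,\\
\|\xi_{k+1}\|_{k+1}&\le\big(\vartheta+C(R+a)\big)\|\xi_k\|_k+Ca|\bar x_k|.
\end{aligned}$$

With this $C$, let $c=\min(1,\mu/(4C))$ and $V_k=|\bar x_k|+c\|\xi_k\|_k$. Choose $R$ and $a$ so small that

$$\vartheta+C(R+a)(1+1/c)\le1-\mu a/4 .$$

Then $V_{k+1}\le(1-\mu a/4)V_k$ whenever $V_k\le cR$ and $\varrho\le R$.

At the start, $V_0=O(\varrho+aG)$ and $V_0=O(\Delta)$. Decrease $\varrho$ and $a$ until $\varrho\le R$ and $V_0\le cR$. Induction proves (i).

(ii) Now put $\xi_k=\hat{\mathbf x}_k$, and fix $\vartheta$ with $\max_{\lambda>0}|1-\epsilon\lambda|<\vartheta<1$. The step in (S3) is $O\big(a_k(\Delta+|\bar x_k|+|\xi_k|)\big)$, and $\Delta$ is bounded. For small $R$ and $a_0$, and while $|w^*|,|\bar x_k|,|\xi_k|\le R$, the same expansion gives

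$$\begin{aligned}
|\xi_{k+1}|&\le\vartheta|\xi_k|+Ca_k(|\bar x_k|+\Delta),\\
|\bar x_{k+1}|&\le(1-\mu a_k/2)|\bar x_k|+C\big(a_k|\xi_k|+|\xi_k|^2+a_k^2\Delta\big).
\end{aligned}$$

Put $C_1=8C/(1-\vartheta)$ and $H=|\bar x_0|+\sqrt{a_0}\,\Delta$, so that $H\le3\Delta$. We claim that

$$|\xi_k|\le C_1\Delta a_k,\qquad |\bar x_k|\le Ha_k/a_0 .$$

Both bounds hold at $k=0$, and both right sides are at most $R$ when $\varrho$ and $a_0$ are small. Assume they hold at $k$, and note that $a_{k+1}\ge(1-\mu a_k/8)a_k$.

The first recursion gives $|\xi_{k+1}|\le\frac{1+\vartheta}{2}C_1\Delta a_k$, which is at most $C_1\Delta a_{k+1}$ for small $a_0$.

The last term of the second recursion is at most $C_2\Delta a_k^2$ for a constant $C_2$. This is at most $\frac38\mu Ha_k^2/a_0$ once $C_2\sqrt{a_0}\le\frac38\mu$. Hence $|\bar x_{k+1}|\le(1-\mu a_k/8)Ha_k/a_0\le Ha_{k+1}/a_0$.

Taking $k_0$ large and $\varrho$ small completes the proof. ∎

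The correction $Z=0$ has every period. Theorems 5 and 7 therefore establish the table in Section 1.

## 5 Examples

Each row of the table occurs. The statements below concern admissible methods on a connected network that is neither a star nor complete.

### 5.1 Spheres and Matrix Manifolds

Spheres, hyperbolic spaces, Stiefel and Grassmann manifolds, and positive definite matrices with the affine-invariant metric are homogeneous. On each of them, (4) with $N=1$ converges linearly on $\mathcal P(\varrho)$ for suitable parameters. On the unit sphere, in ambient notation, one may take

$$\Lambda(w)u=(uw^{\mathsf T}-wu^{\mathsf T})\,p .$$

The nodes then accumulate components of the angular momentum of the consensus signal.

### 5.2 The Bures–Wasserstein Manifold

Consider positive definite $\ell\times\ell$ matrices, $\ell\ge3$, with the Bures–Wasserstein metric. Here $m=\ell(\ell+1)/2$. At every point the sectional curvatures are nonnegative and not all zero [20], so the scalar curvature is positive.

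The map $W\mapsto tW$ multiplies the metric by $t$ and divides the scalar curvature by $t$. The scalar curvature thus has nonzero differential everywhere. Killing fields annihilate it, so $\kappa<m$.

Orthogonal conjugation is an isometry. At a matrix with distinct eigenvalues it gives $\kappa\ge\ell(\ell-1)/2\ge m/2$. Near such a matrix, the least period that permits linear convergence is exactly two.

### 5.3 A Hadamard Surface

The saddle $\{(x,y,xy)\}\subset\mathbb R^3$ is complete and simply connected. Its curvature is $-(1+\rho)^{-2}$, where $\rho=x^2+y^2$. A local Killing field therefore annihilates $\rho$, and also

$$\|\nabla\rho\|^2=4\rho-\frac{16x^2y^2}{1+\rho}.$$

So it annihilates $x^2y^2$. The Jacobian of $(\rho,x^2y^2)$ is $4xy(x^2-y^2)$, which is nonzero on a dense set. The field must vanish, and $\kappa=0$ at every point.

The optimal rate on the saddle is thus of order $1/k$. This remains true after rescaling the metric to make the curvature arbitrarily small.

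### 5.4 Limits of the Results

*Stars must be excluded.* Let node $1$ be the hub. A leaf $i$ can recover $w^1=\mathrm{Exp}_{w^i}(u^i/q_{i1})$ and accumulate the coordinate vector $-q_{i1}\mathrm{Log}_{w^1}w^i=u^i+O(|u^i|^2)$, while the hub accumulates $u^1$. These increments sum to zero. The proof of Theorem 7(i), with $N=1$ and $\Pi=I$, then gives a linear rate on any manifold.

*The restriction to the signal (1) is essential.* Nodes that share a chart and use each neighbour's position separately can accumulate $\sum_jq_{ij}(w^j-w^i)$, and the same proof applies. Methods with a second message, such as [1, 10], are also outside the lower bound.

*Some cases remain open.* We have not settled the lower bound on complete graphs with $n\ge3$. Nor have we treated corrections that violate (A1)–(A3), such as momentum terms or gains that grow without bound.

## Appendix I: Proof of Lemma 2

Define $C^1$ vector fields $X^i$ by $\partial_uh^i(x,0)=\langle X^i(x),\cdot\,\rangle$. Fix $x_0\in V$ and use normal coordinates centred at $x_0$. Since $h^i(x,0)=0$,

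$$h^i(x,u)=X^i(x_0)\cdot u+u\cdot A^ix+Q^i(u)+o(|x|^2+|u|^2),$$

where $A^i$ is the covariant derivative of $X^i$ at $x_0$ and $Q^i$ is a quadratic form.

Take $x^i=t\,c_i\,e$ with $c\in\mathbb R^n$ and $e\in\mathbb R^m$. The Christoffel symbols vanish at $x_0$, so

$$u^i(\mathbf x)=-t(\mathcal Lc)_i\,e+O(t^3).$$

The terms of order $t$ in the assumed identity give $\sum_i(\mathcal Lc)_i\,X^i(x_0)\cdot e=0$ for all $c$ and $e$. The graph is connected, so the vectors $X^i(x_0)$ are equal. As $x_0$ was arbitrary, the $X^i$ are a single field $X$, and the $A^i$ are a single matrix $A$.

Fix $e$ and put $\alpha=e\cdot Ae$. The terms of order $t^2$ give

$$\alpha\;c^{\mathsf T}\mathcal Lc=\sum_iQ^i(e)\,(\mathcal Lc)_i^2\qquad\text{for all }c .$$

Suppose $\alpha\ne0$, and let $D$ be the diagonal matrix with entries $D_i=Q^i(e)/\alpha$. Then $\mathcal L=\mathcal LD\mathcal L$. Every column of $I-D\mathcal L$ is therefore in the kernel of $\mathcal L$, so $I-D\mathcal L=\mathbf 1\sigma^{\mathsf T}$ for some $\sigma\in\mathbb R^n$. Applying this to $\mathbf 1$ shows that $\sigma\ne0$. The off-diagonal entries give

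$$D_i\,q_{ij}=\sigma_j\qquad(i\ne j). \tag{11}$$

Choose $j$ with $\sigma_j\ne0$. By (11), node $j$ is adjacent to all other nodes, and $D_i\ne0$ for all $i\ne j$.

The graph is not a star, so some edge $\{i,i'\}$ avoids $j$. Then $\sigma_{i'}=D_iq_{ii'}\ne0$, and (11) gives $D_j\ne0$ as well.

Now all $D_i$ are nonzero. Every node has a neighbour, so (11) shows that all entries of $\sigma$ are nonzero. By (11) once more, every pair of nodes is adjacent. This contradicts the assumption that the graph is not complete.

Hence $\langle\nabla_eX,e\rangle=0$ for all $x_0$ and $e$, and $X$ is Killing. ∎

## Appendix II: Proof of Lemma 6

Put $A_k=(1-\nu)I+\nu S_k$ and $A=A_{N-1}\cdots A_0$. Since $S_jS_k=0$ for all $j,k$, the matrix $A$ is $(1-\nu)^NI$ plus a nilpotent matrix. As $0<\nu<2$, there are a norm $|\cdot|_*$ and $\alpha<1$ with $|Ax|_*\le\alpha|x|_*$.

For constant $\eta$, the first equation of (9) therefore has a unique $N$-periodic solution $x_k=P_k\eta$. Its component in $\mathcal K^\perp$ is $(I-\Pi)\eta/\nu$. Its component $b_k=\Pi P_k\eta$ thus satisfies

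$$b_{k+1}=(1-\nu)b_k+E_k\eta .$$

Let $J=\sum_{k=0}^{N-1}E_k^{\mathsf T}P_{k+1}$. Periodicity and the Cauchy–Schwarz inequality give

$$\eta\cdot J\eta=\sum_{k=0}^{N-1}\big(b_{k+1}-(1-\nu)b_k\big)\cdot b_{k+1}\ge\big(1-|1-\nu|\big)\sum_{k=0}^{N-1}|b_k|^2 .$$

If all $b_k$ vanish, then $E_k\eta=0$ for every $k$. This gives $\Pi\eta=0$ and $S_k\eta=0$ for all $k$, so $\eta=0$. Hence the symmetric part of $J$ is positive definite.

Now consider the full system (9) in the variables $\tilde x_k=x_k-P_k\eta_k$ and $\eta_k$. Its map over one period is

$$\begin{pmatrix}\tilde x_N\\ \eta_N\end{pmatrix}=\begin{pmatrix}A+O(\beta)&O(\beta)\\ O(\beta)&I-\beta\lambda J+O(\beta^2)\end{pmatrix}\begin{pmatrix}\tilde x_0\\ \eta_0\end{pmatrix}.$$

For small $\beta$, it follows that

$$\sqrt\beta\,|\tilde x_N|_*+|\eta_N|\le\big(\alpha+C\sqrt\beta\big)\sqrt\beta\,|\tilde x_0|_*+\big(1-c\beta+C\beta^{3/2}\big)|\eta_0| .$$

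Both factors in parentheses are less than one when $\beta$ is small, so the period map is a contraction. ∎
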